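# A Short Proof Of The LP Theorem For Parameterized Steiner Trees

Claude

*Autonomous unpublished manuscript*

─── **Abstract** ───

Consider the STEINER TREE problem with non-negative edge weights on a graph with $n$ vertices, $m$ edges, and $k$ terminals. Feldmann and Rai [IPEC 2021] showed that it is solved exactly by a linear program (LP) with $3^k m$ variables and $2^k n+3^k m$ constraints, whose projection contains the STEINER TREE polytope. Their proof reduces the degrees of the graph and then analyses a primal-dual algorithm.

We give a short, self-contained proof with the same bounds, for undirected and directed graphs. After a small change to the LP, two observations suffice: deleting an edge splits a tree into two trees, and optimal Steiner weights obey a triangle inequality. The proof needs no preprocessing, no algorithm, and no complementary slackness. A separate short argument shows that the LP, written in its labelled edge variables, has only $(0,1)$-vectors as extreme points.

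## 1 Introduction

Many combinatorial optimization problems have small linear programs once auxiliary variables are allowed. A polyhedron $Q$ in variables $(x,y)$ is an *extended formulation* of its *projection* $\{x\mid \exists y:(x,y)\in Q\}$. For a fixed-parameter tractable problem, one may hope for such a description whose size is close to the running time of a known algorithm. We look at this question for STEINER TREE, which the Dreyfus-Wagner algorithm [3] solves in time $3^k n^{O(1)}$.

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, and let $T\subseteq V$ be a set of $k\ge1$ *terminals*. A *Steiner tree* is an inclusion-wise minimal edge set connecting $T$. In DIRECTED STEINER TREE the graph is directed and has a *root* $r$, and a Steiner tree is a minimal edge set containing a directed path from every terminal to $r$. We assume throughout that a Steiner tree exists. Writing $x^F$ for the characteristic vector of $F\subseteq E$, let

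$$ST(G,T):=\text{conv.hull}\,\{x^F\mid F\text{ is a Steiner tree}\}.$$

For weights $w\in\mathbb R^E_{\ge0}$, let $\mathrm{opt}(w)$ be the minimum weight of a Steiner tree.

Feldmann and Rai [5, Theorem 1] showed that extended formulations of $ST(G,T)$ may need $2^{\Omega(n)}$ inequalities, even for $k=2$. Their main result [5, Theorem 2] is that a small LP nevertheless solves the problem for all non-negative weights. We reprove that result in the following form.

▶ **Theorem 1.** *For every feasible instance of STEINER TREE or DIRECTED STEINER TREE there is a polyhedron $Q$, independent of the weights, with at most $3^k m$ variables $(x,y)$ and at most $2^k n+3^k m$ constraints, such that the following hold.*

1. *The projection of $Q$ is $ST(G,T)+\mathbb R^E_{\ge0}$. In particular, it contains $ST(G,T)$.*
2. *For every $w\ge0$, the minimum of $w^\top x$ over $Q$ is $\mathrm{opt}(w)$. It is attained at a $(0,1)$-point that projects to the characteristic vector of a Steiner tree.*
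3. *If all weights are positive, then every optimum projects into $ST(G,T)$. For general $w\ge0$, this is true of every optimum that minimizes $\sum_e x_e$ among the optima.*

Some tie-breaking is unavoidable when weights may vanish. For $w=0$ all points of $Q$ are optimal, and by the lower bound above they cannot in general all project into $ST(G,T)$.

The LP in [5] is written in labelled edge variables only, which correspond to our $y$. An LP is called *integral* there if all its extreme points are $(0,1)$-vectors. Theorem 1 does not depend on this property, but we prove it for our LP as well.

▶ **Theorem 2.** *For $w\ge 0$, eliminating $x$ from the LP of Theorem 1 leaves an equivalent LP in the variables $y$, every extreme point of which is a $(0,1)$-vector.*

### 1.1 Our techniques

Two changes account for the simplification. The first concerns the LP. A variable of [5] merges two terminal sets at the tail of an edge and carries their union across it. Only two branches can merge in this way, so the graph must first be made subcubic, with the terminals as leaves. Our variables carry one set across an edge and merge it with a set waiting at the *head*. This can be repeated at the same vertex, so high degrees and internal terminals need no special treatment. Every tree then yields a feasible point by deleting one edge at a time (Section 2).

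The second change concerns optimality. In [5] a dual solution is computed by the Dreyfus-Wagner recurrence. It is then shown that this solution is feasible, that certain shortest paths are tight, and that these paths assemble into a feasible primal solution. A further argument turns integral primal solutions into trees. We instead *define* the dual values to be the optimal Steiner weights of the subproblems. They are feasible because a union of solutions is a solution, and their objective value is $\mathrm{opt}(w)$ by definition (Section 3). Hence no constraint has to be shown tight, and no tree has to be recovered from the LP.

The proof of Theorem 1 consists of Lemmas 3 and 4. Its only outside ingredient is that a point outside a polyhedron can be strictly separated from it. Theorem 2 is proved in Section 4.

### 1.2 Related results

The subproblems we use are those of Dreyfus and Wagner [3], and Feldmann and Rai [5] already read their table as a dual solution. Building a rooted tree by attaching one subtree at a time is a standard recursion, used for STEINER TREE by Nederlof [11]. Inequality (5) below is a rooted version of the triangle inequality for Steiner diversities, see Bryant and Tupper [1].

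Our LP is a flow problem in a directed hypergraph. Martin, Rardin, and Campbell [10] prove integrality for a class of such LPs arising from acyclic dynamic programs (see also [8]). Our hypergraph may have cycles, and it belongs to the gainfree Leontief systems of Jeroslow et al. [6]. These are solved by value iteration followed by the retrieval of a primal solution (see also [9]), and our proof needs neither step. Theorem 2 is in the spirit of that theory, and we claim no novelty for its method. It uses forward chaining for Horn formulas [2], which Jeroslow and Wang [7] related to integral polyhedra.

Siebert, Ahmed, and Nemhauser [12] earlier gave one integral LP for each branching pattern of the terminals, for a total size of $2^{O(k\log k)}n^{O(1)}$.

## 2 The linear program

We treat both problems together. If $G$ is undirected, choose any root $r\in T$, and give each edge $\{u,v\}$ the two *arcs* $uv$ and $vu$. If $G$ is directed, each edge is its own single arc. In both cases let $K=T\setminus\{r\}$.

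An edge set $F$ *links* $S\subseteq V$ to $v$ if every vertex of $S$ has a path to $v$ along arcs of $F$. The Steiner trees are thus the minimal edge sets linking $K$ to $r$. An *in-tree* is a rooted tree in $G$ whose edges, oriented towards the root, are arcs. Every Steiner tree is an in-tree rooted at $r$, since by minimality it equals its own breadth-first search tree towards $r$.

A *state* is a pair $(v,S)$ with $v\in V$ and $S\subseteq K$. It stands for the task of linking $S$ to $v$, and it is *trivial* if $S\subseteq\{v\}$. We work in the real vector space with one coordinate for each non-trivial state. Let $[v,S]$ be the unit vector of $(v,S)$ if this state is non-trivial, and let $[v,S]=0$ otherwise.

A *join* is a triple $j=(uv,A,B)$, where $uv$ is an arc and $A,B\subseteq K$ are disjoint and not both empty. We write $e(j)$ for the edge of $uv$. The join has *inputs* $(u,A)$ and $(v,B)$, *output* $(v,A\cup B)$, and *column*

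$$a_j=[v,A\cup B]-[u,A]-[v,B].$$

The intended meaning is that if $A$ is linked to $u$ and $B$ is linked to $v$, then adding $e(j)$ links $A\cup B$ to $v$. The LP has a variable $x_e$ for each edge and a variable $y_j$ for each join.

$$\min\ w^\top x\quad\text{such that}$$

$$\sum_j y_j\,a_j=[r,K] \tag{1}$$

$$\sum_{j:\,e(j)=e}y_j\le x_e\qquad\text{for every } e\in E \tag{2}$$

$$y_j\ge0\qquad\text{for every join } j \tag{3}$$

Let $Q$ be its feasible region. An undirected instance has at most $2m(3^{k-1}-1)$ joins, so in both cases there are at most $(3^k-1)m$. This gives at most $3^km$ variables. Constraints (2) and (3) contribute one inequality per variable, and (1) consists of at most $2^kn$ equations. Hence $Q$ has the size claimed in Theorem 1.

The first lemma will turn every Steiner tree into a point of $Q$.

▶ **Lemma 3.** *Let $H$ be an in-tree rooted at $v$, and let $S\subseteq K\cap V(H)$. Then $[v,S]$ is a sum of columns of joins lying on distinct edges of $H$.*

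**Proof.** We use induction on $|E(H)|$. If $S\subseteq\{v\}$, take the empty sum. Otherwise $H$ has an arc $uv$ entering its root. Deleting this edge splits $H$ into two in-trees rooted at $u$ and $v$, and splits $S$ accordingly into $A$ and $B$. For the join $j=(uv,A,B)$ we have

$$[v,S]=a_j+[u,A]+[v,B].$$

Now apply the induction hypothesis to the two smaller in-trees. ◀

## 3 Optimality via a triangle inequality

Let $d$ be any real function on the states that vanishes on the trivial ones. Multiplying each equation of (1) by the value of $d$ at its state and summing gives, for every $(x,y)\in Q$,

$$d(r,K)=\sum_{j=(uv,A,B)}y_j\,\big(d(v,A\cup B)-d(u,A)-d(v,B)\big). \tag{4}$$

We apply this identity to the optimal Steiner weights.

▶ **Lemma 4.** *If $w\ge0$ and $(x,y)\in Q$, then $w^\top x\ge\mathrm{opt}(w)$.*

**Proof.** Let $d(v,S)$ be the minimum weight of an edge set linking $S$ to $v$, or the total weight $w(E)$ if there is no such set. Then $0\le d\le w(E)$, and $d$ vanishes on trivial states. Every join $j=(uv,A,B)$ satisfies

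$$d(v,A\cup B)\le d(u,A)+d(v,B)+w(e(j)). \tag{5}$$

Indeed, a set linking $A$ to $u$, a set linking $B$ to $v$, and the edge $e(j)$ together link $A\cup B$ to $v$. If one of the two sets does not exist, then the right-hand side is at least $w(E)$. Using (4), then (5) and (3), and finally (2), we get

$$\mathrm{opt}(w)=d(r,K)\le\sum_j y_j\,w(e(j))\le w^\top x. \qquad ◀$$

**Proof of Theorem 1.** The size of $Q$ was checked in Section 2. Let $F$ be a Steiner tree, and apply Lemma 3 to it with $(v,S)=(r,K)$. If $y$ is the characteristic vector of the resulting set of joins, then $(x^F,y)$ is a $(0,1)$-point of $Q$. Taking $F$ of minimum weight and using Lemma 4 proves part 2.

Let $D=ST(G,T)+\mathbb R^E_{\ge0}$. The projection of $Q$ contains $x^F$ for every Steiner tree $F$, is convex, and is closed under increasing coordinates. So it contains $D$. Conversely, if $x\notin D$, then some $w$ satisfies $w^\top x<\inf_{x'\in D}w^\top x'$. The infimum is finite, so $w\ge0$ and the infimum equals $\mathrm{opt}(w)$. By Lemma 4, $x$ is not in the projection. This proves part 1.

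Finally, let $(x,y)$ be optimal for some $w\ge0$. By part 1 we have $x\ge x'$ for some $x'\in ST(G,T)$, and $x'$ is the projection of a point of $Q$, which is then optimal too. If $x\ne x'$, then $\sum_e x'_e<\sum_e x_e$, and for positive weights also $w^\top x'<w^\top x$. Hence $x=x'$ in both cases of part 3. ◀

## 4 Extreme points of the linear program

For $w\ge0$ we may set each $x_e$ equal to the left-hand side of (2). This leaves the problem of minimizing $\sum_j w(e(j))\,y_j$ over the polyhedron $P$ given by (1) and (3). The support of a unit flow contains a path from source to sink, and the next lemma is the analogous statement for $P$.

▶ **Lemma 5.** *The support of every $y\in P$ contains the support of a $(0,1)$-vector $z\in P$.*

**Proof.** We mark states one at a time, and assign to each marked state $(v,S)$ a set $J(v,S)$ of joins. Initially the trivial states are marked and receive the empty set. While some join $j=(uv,A,B)$ with $y_j>0$ has both inputs marked and its output unmarked, we mark the output and set

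$$J(v,A\cup B)=\{j\}\cup J(u,A)\cup J(v,B).$$

By induction, each join in $J(v,S)$ lies in the support of $y$ and has a marked output $(v',S')$ with $\emptyset\neq S'\subseteq S$. The union above is therefore disjoint, because $A\cap B=\emptyset$ and the output of $j$ was unmarked before this step. So, again by induction, the columns of the joins in $J(v,S)$ sum to $[v,S]$.

When the process stops, let $d$ be $0$ on marked states and $1$ on unmarked ones. Every join with $y_j>0$ and an unmarked output has an unmarked input, so no term on the right-hand side of (4) is positive. Hence $d(r,K)=0$, which means that $(r,K)$ is marked. Take $z$ to be the characteristic vector of $J(r,K)$. ◀

**Proof of Theorem 2.** Let $y$ be an extreme point of $P$, and let $z$ be given by Lemma 5. The two vectors $y\pm\varepsilon(y-z)$ satisfy (1). For small $\varepsilon>0$ they are also non-negative, since $z$ vanishes wherever $y$ does. As $y$ is extreme, $y=z$. ◀

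## References

1. D. Bryant and P. F. Tupper. Hyperconvexity and tight-span theory for diversities. *Advances in Mathematics*, 231:3172–3198, 2012. arXiv:1006.1095.
2. W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3):267–284, 1984.
3. S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1(3):195–207, 1971.
4. M. X. Goemans and Y.-S. Myung. A catalog of Steiner tree formulations. *Networks*, 23(1):19–28, 1993. (Background on the classical relaxations.)
5. A. E. Feldmann and A. Rai. On extended formulations for parameterized Steiner trees. In *IPEC 2021*, LIPIcs 214, pages 18:1–18:16, 2021. `doi:10.4230/LIPIcs.IPEC.2021.18`.
6. R. G. Jeroslow, R. K. Martin, R. L. Rardin, and J. Wang. Gainfree Leontief substitution flow problems. *Mathematical Programming*, 57:375–414, 1992.
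7. R. G. Jeroslow and J. Wang. Dynamic programming, integral polyhedra and Horn clause knowledge base. *ORSA Journal on Computing*, 1(1):7–19, 1989.
8. V. Kaibel. Extended formulations in combinatorial optimization. *Optima*, 85, 2011. arXiv:1104.1023.
9. K. Kimura and K. Makino. A combinatorial certifying algorithm for linear programming problems with gainfree Leontief substitution systems. arXiv:2306.03368, 2023.
10. R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.
11. J. Nederlof. Fast polynomial-space algorithms using inclusion-exclusion. *Algorithmica*, 65(4):868–884, 2013.
12. M. Siebert, S. Ahmed, and G. Nemhauser. A linear programming based approach to the Steiner tree problem with a fixed number of terminals. arXiv:1812.02237, 2018.
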